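# Correlated Thompson Sampling for the MNL-Bandit with an Unlimited Catalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal, Avadhanula, Goyal and Zeevi adapted Thompson Sampling to the MNL-Bandit with two devices. One random number generates the samples of all items (*correlated sampling*), and the best of several such numbers is used (*boosting*). We ask what these devices do on a random instance when the number $N$ of items is very large. Suppose the preference parameters are i.i.d. on $[0,1]$, and a fraction of order $\delta^\beta$ lies within $\delta$ of $1$, where $\beta\ge1$. With Beta posteriors restricted to $[0,1]$, independent sampling can have regret linear in the horizon $T$. Correlated sampling has sublinear regret uniformly in $N$, for arbitrary revenues. For equal revenues and large $N$, we determine its regret up to logarithmic factors, for every capacity and every amount of boosting. Without boosting, the exponent of $T$ is $\max\{2/3,\beta/(\beta+1)\}$. This is optimal for all $\beta\ge2$, although the algorithm has no tuning parameter. For $\beta<2$ it is not optimal, and suitable boosting restores the optimal rate.

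## 1. Introduction.

In the multi-armed bandit problem, Thompson Sampling (TS) draws a parameter for each arm from its posterior and plays the arm with the best draw. This rule breaks down when arms are plentiful. Some untried arm will always receive an excellent draw, so TS keeps trying new arms and never settles. The usual remedies are to discard most arms in advance [4], or to accept any arm within a given tolerance of the best [15]. Both require a tuning parameter.

The difficulty is pressing in the MNL-Bandit, where a seller repeatedly displays at most $K$ of $N$ items and users choose among them according to a multinomial logit (MNL) model. Online catalogs can be far larger than the traffic available to explore them. The worst-case regret is of order $\sqrt{NT}$ up to logarithms, which gives no guarantee once $N\ge T$.

The TS algorithm of Agrawal et al. [1] for this problem has two unusual features. The samples of all items are driven by a single random number, and this number is the most optimistic of several draws. Both features were introduced to support a worst-case analysis. In simulations on a randomly generated instance with many items, those authors also found that correlating the samples lowers the regret considerably.

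This paper asks how large that effect can be: *on a random instance, what is the regret of correlated sampling when the catalog grows without bound?* We show that correlation removes the dependence on $N$ altogether. The algorithm decides by itself how many items to examine, and for a wide range of distributions it chooses the right number.

## 2. Problem Formulation.

There are $N$ items with known revenues $1\ge r_1\ge\dots\ge r_N\ge0$ and unknown parameters $v_1,\dots,v_N\in[0,1]$. For a vector $\mathbf w$, write $w(S)=\sum_{i\in S}w_i$. A user who is offered the set $S$ picks $i\in S$ with probability $v_i/(1+v(S))$, and otherwise picks the outside option. The expected revenue is
$$R(S,\mathbf v)=\frac{\sum_{i\in S}r_iv_i}{1+v(S)}.$$
A set is feasible if $|S|\le K$, where $K\le\min\{N,T\}$. Let $\theta^*$ be the largest expected revenue of a feasible set.

The parameters $v_i$ are drawn independently from a common distribution, which the seller does not know. If $S^{(t)}$ is the set shown to user $t$, the regret is
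$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\theta^*-R(S^{(t)},\mathbf v)\big),$$
where the expectation includes the draw of $\mathbf v$.

We will often use the standard identity
$$(1+w(S))\,\big(R(S,\mathbf w)-\theta\big)=\sum_{i\in S}(r_i-\theta)w_i-\theta .\tag{1}$$
If $\theta$ is the optimal revenue under $\mathbf w$, it shows that $\sum_{i\in S}(r_i-\theta)w_i\le\theta\le1$ for every feasible $S$, with the first inequality tight exactly for optimal sets. An optimal set is therefore formed by the at most $K$ items with the largest positive *scores* $(r_i-\theta)w_i$. We break ties in favor of smaller indices, and denote this set by $S^*$ when $\mathbf w=\mathbf v$.

**Outline.** Section 3 discusses earlier work. Section 4 presents the algorithm, and Section 5 states the theorems and their main ingredients. Section 6 compares the variants of the algorithm. Complete proofs are in the appendices.

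## 3. Related Work and Overview of Contribution.

For the MNL-Bandit, regret $\tilde O(\sqrt{NT})$ is attained by an upper confidence bound policy [2] and by TS [1]. Chen and Wang [9] show that this order is unavoidable in the worst case when $K\le N/4$. Bounds that do not depend on $N$ are known when there is no capacity constraint [10], and when utilities are linear in a few known features [13]. Baek et al. [3] study the exploration of new items with i.i.d. parameters, in a model where one purchase reveals an item's parameter.

The epochs, the Beta posteriors, correlated sampling and boosting all come from [1, 2]. Vaswani et al. [16] and Huang et al. [11] also share one random perturbation among arms. Their bounds for unstructured arms grow with the number of arms. Ranking arms by a common deterministic posterior quantile is the Bayes-UCB rule [12].

Bandits with infinitely many arms go back to Berry et al. [5]. For $\beta\ge1$, the optimal exponent $\beta/(\beta+1)$ is attained by algorithms that use $\beta$ to fix a number of arms or an acceptance threshold [4, 6, 8, 17]. Carpentier and Valko [7] estimate $\beta$ in a separate phase, and Chan and Hu [8] propose an empirical threshold. Bayati et al. [4] stress the role of subsampling and run TS on a subsample. Russo and Van Roy [15] modify TS so that it settles for a satisfactory arm.

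**Our Contributions.** We prove a regret bound for correlated sampling that holds uniformly over all $N$ and all revenues. We know of no earlier bound of this kind for the capacitated MNL-Bandit without features. Even for $K=1$, we know of no earlier result showing that a rule which draws from the posterior of every arm and plays the best draw can handle unboundedly many arms.

For equal revenues we prove a matching lower bound for the algorithm, a linear lower bound for independent sampling, and a lower bound for all policies. These determine when correlated sampling is optimal and when boosting helps.

Two parts of the proof adapt older ideas. The leaders of Section 4.3 resemble the stay-with-a-winner rules of [5], and we analyze them with a mixture martingale as in Robbins [14]. The lower bound for all policies adapts the device of revealing an arm's parameter, used in [5, 8].

## 4. Algorithm.

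### 4.1. Challenges and key ideas.

This subsection is informal.

**A common level limits exploration.** Suppose the samples of all items are posterior quantiles at one uniformly random level. All untried items then receive the same sample, however many there are. Once $K$ items are known to lie within $\delta$ of the ceiling $1$, untried items displace them with probability of order $\delta$. Exploration and exploitation then each cost about $\delta$ per epoch, so the two costs balance without tuning.

**Nearly optimal items slow the search.** To find an item within $\delta$ of the ceiling, one must try about $\delta^{-\beta}$ items. Along the way one meets items that narrowly miss this target. Each needs about $\delta^{-2}$ observations before it loses priority over untried items, and many of these observations are collected only in the rare exploring epochs. Which of the two costs dominates depends on whether $\beta$ exceeds $2$.

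### 4.2. A TS algorithm with Beta posteriors and a common level.

As in [1], an *epoch* consists of offering one set until a user picks the outside option. Given $\mathbf v$ and the past, the number of picks of an offered item $i$ in an epoch equals $k$ with probability $v_i^k/(1+v_i)^{k+1}$ [1, Lemma 1]. After $n$ epochs with $V$ picks in total, the posterior of $1/(1+v_i)$ used in [1] is $\mathsf{Beta}(n+1,V+1)$. We condition it on $v_i\le1$, which is also the standing assumption of [1].

Let $\varphi(z)=(1-z)/(1+z)$. This is a decreasing involution of $[0,1]$ with $|\varphi'|\le2$. If $y=\varphi(v)$, then $y\le1-v\le2y$. In the variable $y$, the prior is uniform on $[0,1]$ and the posterior has the log-concave density
$$f(y)=\frac{(1-y)^V(1+y)^n}{Z},\qquad Z=\int_0^1(1-y)^V(1+y)^n\,dy .\tag{2}$$
Let $F$ be its distribution function.

> **Algorithm 1. Correlated sampling with $M\ge1$ draws.** Start with $n_i=V_i=0$ for all $i$. In each epoch $\ell=1,2,\dots$:
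>
> (a) *(Correlated sampling)* Let $q_\ell$ be the minimum of $M$ independent uniform variables on $[0,1]$. For every item, set $g_i(\ell)=F_i^{-1}(q_\ell)$ and $\mu_i(\ell)=\varphi(g_i(\ell))$.
>
> (b) *(Subset selection)* Let $\theta_\ell$ be the optimal revenue and $S_\ell$ the optimal set under $\boldsymbol\mu(\ell)$, with ties broken as in Section 2.
>
> (c) *(Epoch-based offering)* Offer $S_\ell$ until the outside option is picked.
>
> (d) *(Posterior update)* For $i\in S_\ell$, add one to $n_i$ and add its number of picks to $V_i$.

For $M=1$ there is no boosting, and each $\mu_i(\ell)$ has exactly the law given by (2). The boosting of [1] corresponds to $M=K$. By *independent sampling* we mean the same algorithm with a separate, independent copy of $q_\ell$ for each item.

The ordering of the revenues gives the following rule:
$$i<j,\quad \mu_i(\ell)\ge\mu_j(\ell),\quad j\in S_\ell\quad\Longrightarrow\quad i\in S_\ell .\tag{3}$$
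In Algorithm 1 every untried item has $g_i(\ell)=q_\ell$, so items are tried in the order of their indices. An implementation needs only the items tried so far and the next $K$.

### 4.3. Leaders.

Let $Z_{i,k}$ be the normalizing constant in (2) after item $i$ has been offered in $k$ epochs. We call $i$ a *leader* if $n_i\ge1$ and $Z_{i,k}<1$ for all $1\le k\le n_i$. Write $x_i=1-v_i$.

**Lemma 1 (Leaders have priority).** *If $Z<1$ in (2), then $F(y)>y$ for all $y\in(0,1)$. Under Algorithm 1 there are never more than $K$ leaders.*

**Lemma 2 (Good items remain leaders).** *Fix an integer $m\ge1$ and a parameter with $x_i\le1/(4\sqrt m)$. For $m$ independent epoch counts of item $i$, the probability that $Z_{i,k}<1$ for all $1\le k\le m$ is at least $1/50$.*

## 5. Regret Analysis.

**Assumption 1.** There are $\beta\ge1$ and $c_0,C_0>0$ such that $c_0\delta^\beta\le\mathbb P(x_i\le\delta)\le C_0\delta^\beta$ for all $\delta\in[0,1]$.

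This is the usual assumption for infinitely many arms. The uniform distribution used in the simulations of [1] has $\beta=1$, and larger $\beta$ means that excellent items are rarer.

Throughout, $c$ and $C$ are positive constants that depend only on $(\beta,c_0,C_0)$ and may change from line to line. Let $\Lambda=\log(3KMT)$. We write $a\lesssim b$ for $a\le C\Lambda^Cb$. Put $\gamma=\max\{2,\beta\}$, and for $z\ge1$ define
$$\varepsilon(z)=\max\big\{(Mz)^{-1/(\gamma+1)},\,z^{-1/\gamma}\big\},\qquad \Psi(z)=z\,\varepsilon(z)+\varepsilon(z)^{-\beta}.$$
Finally, set $L=T/K$ and $\varepsilon=\varepsilon(L)$.

**Theorem 1.** *Under Assumption 1, for every $N$ and all revenues, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\lesssim K\,\Psi(T/K).$$

For uniform parameters, this is $\tilde O(K^{1/3}T^{2/3})$ without boosting and $\tilde O(\sqrt{KT})$ when $M\ge\sqrt{T/K}$. The next theorem shows that the dependence on $T$ and $M$ is exact.

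**Theorem 2.** *Under Assumption 1, let $r_i=1$ for all $i$, and let $N\ge CKT^{\beta+1}$ for a sufficiently large $C$.*

*(a) Algorithm 1 satisfies $\mathrm{Reg}(T)\lesssim\Psi(L)\lesssim\mathrm{Reg}(T)+1$.*

*(b) Independent sampling satisfies $\mathrm{Reg}(T)\ge cL-C$ for every $M$.*

*(c) Every policy satisfies $\mathrm{Reg}(T)\ge cL^{\beta/(\beta+1)}-C$, even if it knows the distribution of the parameters.*

### 5.1. Proof Sketch.

Let $\ell_T$ be the number of epochs that begin with one of the first $T$ users. Let $\nu$ be the number of distinct items offered in those epochs. With $n_i(\ell)$ the value of $n_i$ at the start of epoch $\ell$, define
$$\sigma(k)=A\sqrt{\frac{\Lambda}{k+1}},\qquad\sigma_i(\ell)=\sigma(n_i(\ell)),\qquad u_i(\ell)=(v_i-\sigma_i(\ell))_+,$$
$$\eta_j=C_1\sqrt\Lambda\Big(\frac{K\Lambda}{j}\Big)^{1/\beta},\qquad \omega_j=\frac1{\min\{j,K\}},$$
where $A$ and $C_1$ are large constants. Appendix A defines a high-probability event $\mathcal G$ on which
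$$|\mu_i(\ell)-v_i|\le\sigma_i(\ell)\qquad\text{for all }i\text{ and all }\ell\le T.\tag{4}$$
On $\mathcal G$, therefore, $u_i(\ell)$ is a lower bound on every sample of item $i$ from epoch $\ell$ onward.

**Late items face strong competition.** Many good items become leaders, but only $K$ can be leaders at once. So the algorithm cannot move far down the catalog without observing good items many times.

**Lemma 3.** *On $\mathcal G$, if $j\in S_\ell$ and $\eta_j<1$, there are $K$ items $i<j$ with $u_i(\ell)\ge1-\eta_j$. Consequently $\mu_j(\ell)\ge1-\eta_j$ for every $j\in S_\ell$. Moreover, $\nu\lesssim K\ell_T^{\beta/2}$.*

**Few items are tried.** The next lemma makes both ideas of Section 4.1 precise. It is used in the upper bounds and in the lower bound of Theorem 2(a).

**Lemma 4.** $\mathbb E\nu\lesssim K\,\varepsilon(\mathbb E\ell_T)^{-\beta}$.

**Estimation errors are small in total.** By Lemma 3, a late item is no longer offered once its distance from the ceiling becomes visible.

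**Lemma 5.** *On $\mathcal G$, $\ \sum_{\ell\le\ell_T}\sum_{j\in S_\ell}\omega_j\sigma_j(\ell)\lesssim\sqrt{\ell_T}+\nu/K$.*

**Optimistic epochs protect later epochs.** Some epoch with a small level offers a set whose sampled value can be nearly reproduced later, at any level.

**Lemma 6.** *Let $b_\ell=\varepsilon\,(L/\ell)^{1/\gamma}$. On $\mathcal G$, for every $\ell\le T$, either $b_\ell\gtrsim1$ or the following holds. There are an epoch $k\le\ell$ with $q_k\le\varepsilon$ and an injection $j\mapsto j'$ from $S_k$ to the items, with $j'\le j$, such that*
$$\sum_{j\in S_k}\omega_j\big(\mu_j(k)-\mu_{j'}(\ell)\big)_+\lesssim b_\ell .$$

As in [1], we split the regret of a user in epoch $\ell$ into $\theta^*-\theta_\ell$ and $\theta_\ell-R(S_\ell,\mathbf v)$. Lemma 6 controls the first term. Lemmas 4 and 5 control the second.

## 6. Comparison of the Variants.

The table evaluates Theorem 2, up to logarithmic factors.

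| Variant | $\beta=1$ | $1<\beta<2$ | $\beta\ge2$ |
|---|---|---|---|
| Independent, any $M$ (lower bound) | $L$ | $L$ | $L$ |
| Correlated, $M=1$ | $L^{2/3}$ | $L^{2/3}$ | $L^{\beta/(\beta+1)}$ |
| Correlated, best $M$ | $L^{1/2}$ | $L^{\beta/(\beta+1)}$ | $L^{\beta/(\beta+1)}$ |
| Any policy (lower bound) | $L^{1/2}$ | $L^{\beta/(\beta+1)}$ | $L^{\beta/(\beta+1)}$ |

When $M=1$, the first two rows use the same posterior for every item and differ only in how the draws are coupled.

For $\beta<2$, the optimal rate is reached with $M=\lceil L^{(2-\beta)/(\beta+1)}\rceil$. For $\beta\ge2$, the regret is of order $\min\{L,(ML)^{\beta/(\beta+1)}\}$, so boosting is harmful.

These results concern much larger catalogs than the simulations of [1], and they are not a prediction of those simulations. In particular, boosting helps here for uniform parameters, whereas it hurt slightly there.

## 7. Conclusion.

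Replacing independent posterior draws by a common quantile lets Thompson Sampling work with an unlimited catalog. When excellent items are rare enough, it attains the optimal rate without knowing the horizon or the distribution.

Our arguments use the restriction of the posterior to $[0,1]$ in an essential way, and we claim nothing about the Gaussian approximation of [1]. For unequal revenues, a factor $K$ remains between our upper and lower bounds. Learning an unknown ceiling is a natural next question.

## Appendix A. Preliminaries

We let the algorithm run for $T$ epochs, which serve at least $T$ users. Given $\mathbf v$ and $S_\ell$, the length of epoch $\ell$ is geometric with mean $1+v(S_\ell)\le K+1$. The event $\{\ell\le\ell_T\}$ is decided before $q_\ell$ is drawn. Hence
$$T\le\mathbb E\sum_{\ell\le\ell_T}(1+v(S_\ell))\le T+K+1\le3T.\tag{5}$$
For the same reason, with $J(\delta,\ell)=\#\{k\le\ell:q_k\le\delta\}$,
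$$\mathbb E\,J(\delta,\ell_T)=\mathbb P(q_1\le\delta)\,\mathbb E\ell_T,\qquad \tfrac12\min\{1,M\delta\}\le\mathbb P(q_1\le\delta)\le M\delta .\tag{6}$$

**Records.** The *record* of item $i$ lists its numbers of picks in the successive epochs in which it is offered. We extend it to length $T$ with fresh geometric variables. Let $f_{i,k},F_{i,k},Z_{i,k}$ be given by (2) for its first $k$ entries.

Condition on the history up to the choice of a set, at a stopping time before which $i$ has not been offered. Then $v_i$ still has its original law, and given $\mathbf v$, the record of $i$ is i.i.d. geometric with mean $v_i$. Records of different items may be dependent, and we never assume otherwise.

Call an item *regular* if, for every $h$, every $h$ consecutive entries of its record have a sum within $C(\sqrt{h\Lambda}+\Lambda)$ of $hv_i$. By Bernstein's inequality and a union bound, for large $C$ an item fails to be regular with probability at most $e^{-5\Lambda}<1/100$, given $\mathbf v$.

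**The good event.** Let $\mathcal G$ be the intersection of the following events.

- **(G1)** For all $\ell\le T$, we have $e^{-10\Lambda}\le q_\ell\le1-e^{-10\Lambda}$, and epoch $\ell$ has at most $CK\Lambda$ users. Also $J(\delta,\ell)\ge\ell\min\{1,M\delta\}/8-C\Lambda$ for all $\delta\in(0,1]$.
- **(G2)** All items $i\le KT$ are regular.
- **(G3)** For all $s\le\min\{N,KT\}$ and $\delta\in[0,1]$,
$$cs\delta^\beta-C\Lambda\le\#\{j\le s:x_j\le\delta\}\le Cs\delta^\beta+C\Lambda.$$
- **(G4)** For all integers $1\le m\le T$ and $\ell\le T$, if $j\in S_\ell$ and $j\ge C_2K\Lambda m^{\beta/2}$, then there are $K$ items $i<j$ with $x_i\le1/(4\sqrt m)$ and $n_i(\ell)\ge m$.

For suitable constants, each of (G1)–(G3) fails with probability at most $e^{-4\Lambda}$. This follows from Chernoff and union bounds; by monotonicity it suffices to consider dyadic $\delta\ge e^{-2\Lambda}$. Appendix B proves the same bound for (G4).

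Thus $\mathbb P(\mathcal G^c)\le1/(20KT)$. Every quantity whose expectation we bound using $\mathcal G$ is at most $2KT$, so $\mathcal G^c$ contributes at most $1$.

**Lemma 7 (Concentration of the posterior).** *The density (2) is at most $e(n+V+1)$. If $A$ is large enough and $i$ is regular, then for $0\le k\le T$ its posterior after $k$ entries gives mass less than $e^{-10\Lambda}$ to $\{v:|v-v_i|>\sigma(k)\}$.*

*Proof.* Let $\hat y$ be a mode and put $\rho=1/(n+V+1)$. The points $y=(1-\rho)\hat y+\rho z$ with $z\in[0,1]$ fill an interval of length $\rho$. They satisfy $1\pm y\ge(1-\rho)(1\pm\hat y)$, so $f(y)\ge(1-\rho)^{n+V}f(\hat y)\ge f(\hat y)/e$. Integrating gives the first claim.

The second claim is trivial for $k=0$. For $k\ge1$, the mode is $\hat y=\varphi(\min\{1,V/k\})$, and regularity gives $|\min\{1,V/k\}-v_i|\le C\sqrt{\Lambda/k}$. Since $(\log f)''\le-k/4$,
$$f(y)\le e(k+V+1)\,e^{-k(y-\hat y)^2/8}.$$
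Regularity also gives $k+V+1\le e^{C\Lambda}$. So less than $e^{-10\Lambda}$ of the mass lies farther than $C\sqrt{\Lambda/k}$ from $\hat y$. Now use $|\varphi'|\le2$. ∎

Lemma 7, (G1) and (G2) give (4). Items beyond $KT$ are never offered, and they satisfy (4) because $\sigma(0)\ge1$.

## Appendix B. Leaders

**Proof of Lemma 1.** We have $f(0)=1/Z>1$. By log-concavity, $\{f\ge1\}$ is an interval $[0,y_1]$. The function $F(y)-y$ increases strictly near $0$, is nondecreasing on $[0,y_1]$, and decreases strictly to $0$ on $[y_1,1]$. So it is positive on $(0,1)$.

It follows that a leader has $g_i(\ell)<q_\ell$, so its sample exceeds that of every untried item. Consider the most recent epoch in which some item was offered for the first time. Each current leader was either new in that epoch or already a leader then. In the second case it was offered in that epoch, by (3). All current leaders thus belong to one set of size at most $K$. ∎

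**Proof of Lemma 2.** Let $P_v$ be the law of a record under parameter $v$, and let $E$ be the event in the lemma. The integrand in (2) is the likelihood ratio of $\varphi(y)$ against $1$. So $Z_{i,k}$ is a nonnegative martingale under $P_1$.

With probability $1/2$ the first entry is positive, and then $Z_{i,1}\le\int_0^1(1-y^2)\,dy=2/3$. By Ville's maximal inequality, the martingale then reaches $1$ with conditional probability at most $2/3$. Hence $P_1(E)\ge1/6$.

Let $y=\varphi(v_i)\le1/(4\sqrt m)$. For a single entry,
$$\sum_{k\ge0}\frac{P_1(k)^2}{P_{v_i}(k)}=\frac{1-y}{(1+y)(1-2y)}\le1+4y^2 .$$
By the Cauchy–Schwarz inequality, $1/36\le P_{v_i}(E)(1+4y^2)^m\le e^{1/4}P_{v_i}(E)$. ∎

**The probability of (G4).** Fix $m$. Call $i$ a *candidate* if $x_i\le1/(4\sqrt m)$. Divide the items, in order, into blocks of $B=\lceil CKm^{\beta/2}\rceil$ items separated by gaps of $K$ items. Choose $C$ so that a block has at least $400K$ candidates in expectation.

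Let $\tau_s$ be the first epoch in which the first item of block $s$ is offered, with $\tau_s=\infty$ if there is none. At most $K$ items are new in any epoch. So if $\tau_s<\infty$, all items of earlier blocks were offered before $\tau_s$, and no item of block $s$ was.

Let $\mathcal H_s$ consist of the history up to the choice of $S_{\tau_s}$ and the parameters of earlier blocks. Given $\mathcal H_s$, the parameters of block $s$ are still i.i.d. By Chebyshev's inequality, the block has at least $200K$ candidates with probability at least $1/2$.

Fix the parameters and $200K$ of these candidates. Let $Y$ count those whose records satisfy $Z_{i,k}<1$ for all $1\le k\le m$. Lemma 2 gives $\mathbb EY\ge4K$, and $Y\le200K$. Hence $\mathbb P(Y\ge2K)\ge1/100$.

Let $E_s$ be the event that $\tau_{s+1}<\infty$ and fewer than $2K$ candidates of block $s$ satisfy
$$Z_{i,k}<1\quad\text{for all }1\le k\le\min\{m,n_i(\tau_{s+1})\}.$$
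Then $E_s\in\mathcal H_{s+1}$ and $\mathbb P(E_s\mid\mathcal H_s)\le199/200$. For $d=\lceil1000\Lambda\rceil$, we get $\mathbb P(E_1\cap\dots\cap E_d)\le e^{-5\Lambda}$.

Suppose this intersection does not occur, and an item $j>d(B+K)$ is offered in epoch $\ell$. Then $\tau_{d+1}\le\ell$. So for some $s\le d$, block $s$ has $2K$ candidates each of which, at the start of epoch $\tau_{s+1}$, is a leader or has $n_i\ge m$. By Lemma 1, at least $K$ of them have $n_i\ge m$. Since $d(B+K)<C_2K\Lambda m^{\beta/2}$ for large $C_2$, a union bound over $m$ completes the argument. ∎

**Proof of Lemma 3.** No item has $n_i(\ell)\ge\ell$. So (G4) with $m=\ell$ gives $j<C_2K\Lambda\ell^{\beta/2}$ for all $j\in S_\ell$. This proves the bound on $\nu$.

Set $C_1=3AC_2$. For $j\in S_\ell$ with $\eta_j<1$, the integer $m=\lfloor(j/(C_2K\Lambda))^{2/\beta}\rfloor$ lies in $[1,T]$. The $K$ items supplied by (G4) satisfy
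$$u_i(\ell)\ge1-\frac1{4\sqrt m}-A\sqrt{\Lambda/m}\ge1-\eta_j .$$
If $\mu_j(\ell)<1-\eta_j$, then (3) would place all of them in $S_\ell$ together with $j$, which is impossible. If $\eta_j\ge1$, the bound on $\mu_j(\ell)$ is trivial. ∎

## Appendix C. Proof of Lemma 4

Let $\bar L=\mathbb E\ell_T\in[1,T]$. We must show
$$\mathbb E\nu\lesssim K\min\big\{\bar L^{\beta/\gamma},\,(M\bar L)^{\beta/(\gamma+1)}\big\}.$$
For $\beta\ge2$, the first bound follows from $\nu\le K\ell_T$. For $\beta<2$, it follows from Lemma 3 and Jensen's inequality. For the second bound we use a consequence of Lemma 3: on $\mathcal G$,
$$g_j(\ell)\le1-\mu_j(\ell)\le\eta_j\qquad\text{for all }j\in S_\ell.\tag{7}$$

**Case $\beta\ge2$.** An untried item has $g_j(\ell)=q_\ell$. So on $\mathcal G$ we have $\nu\le j_0+KJ(\eta_{j_0},\ell_T)$ for every $j_0$. By (6), $\mathbb E\nu\le j_0+KM\eta_{j_0}\bar L+1$. Take $j_0=\lceil K(M\bar L)^{\beta/(\beta+1)}\rceil$.

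**Case $\beta<2$.** We may assume $M\le\sqrt{\bar L}$, since otherwise the first bound is the smaller one. Choose $a\in(0,1/4)$ with $C_0a^\beta\le c_04^{-\beta}/2$, and put
$$C_3=4A^2/a^2,\qquad m=\Big\lfloor\frac{(M\bar L)^{2/3}}{2C_3\Lambda}\Big\rfloor .$$
If $m<C\Lambda^3$, then $\bar L\lesssim1$ and $\nu\le K\ell_T$ suffices. So assume $m\ge C\Lambda^3$ with $C$ large. Define
$$m'=\lceil C_3\Lambda m\rceil\le T,\qquad h=\lceil m/\Lambda^2\rceil,\qquad\zeta=\frac1{\Lambda\sqrt m}.$$

Call an item *slow* if it is regular, has $a/\sqrt m<x_i\le1/(4\sqrt m)$, and has $Z_{i,k}<1$ for all $1\le k\le m$. By Assumption 1 and Lemma 2, an item that is about to be offered for the first time is slow with conditional probability at least $cm^{-\beta/2}$.

*Claim.* For a slow item, the first index $k\ge1$ with $Z_{i,k}\ge1$ satisfies $m<k\le m'$, and
$$F_{i,k'}(\zeta)\le C\zeta\qquad\text{for }k-h\le k'<k.\tag{8}$$

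We have $\sigma(m')<x_i/2$. So Lemma 7 gives $F_{i,m'}(x_i/4)<e^{-10\Lambda}\le m^{-10}<x_i/4$. By Lemma 1, $Z_{i,m'}\ge1$, which proves the first assertion.

For (8), note that $(1-y)^V(1+y)^n\le e^{(n-V)y}$. By regularity, any $n$ consecutive entries therefore multiply the integrand in (2) by at most
$$\exp\big(y\,[\,nx_i+C\sqrt{n\Lambda}+C\Lambda\,]\big).\tag{9}$$
By Lemma 7, at least half of the integral $Z_{i,k}$ comes from $y\le x_i+\sigma(k)\le C\sqrt{\Lambda/m}$. For $n\le h$, the bracket in (9) is at most $C\sqrt{m/\Lambda}$. Applying (9) to entries $k'+1,\dots,k$ gives $1\le Z_{i,k}\le CZ_{i,k'}$.

For the first $k'\le m'$ entries, the bracket is at most $C\Lambda\sqrt m=C/\zeta$. Hence $f_{i,k'}(y)\le C/Z_{i,k'}\le C$ on $[0,\zeta]$, which proves (8).

Now let $j_0$ be the least integer with $\eta_{j_0}\le\zeta$, so that $j_0\lesssim Km^{\beta/2}$. On $\mathcal G$, consider a slow item $j\in(j_0,\nu]$ that is not a leader when epoch $\ell_T$ ends. It was offered in $h$ epochs to which (8) applies. By (7), each of these epochs has $q_\ell\le C\zeta$.

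Each epoch offers at most $K$ items, and at most $K$ items are leaders at the end. So there are at most $K+KJ(C\zeta,\ell_T)/h$ slow items in $(j_0,\nu]$. The event $\{j\le\nu\}$ is decided before any count of item $j$ is observed. Taking expectations and using (6), we obtain
$$c\,m^{-\beta/2}\,\mathbb E(\nu-j_0)_+\le K+\frac{CKM\zeta\bar L}{h}+1\lesssim K\big(1+M\bar Lm^{-3/2}\big)\lesssim K .$$
Therefore $\mathbb E\nu\lesssim Km^{\beta/2}\le K(M\bar L)^{\beta/3}$. ∎

## Appendix D. Proofs of Lemmas 5 and 6

We work on $\mathcal G$ and begin with two estimates.

First, $\sum_{k<J}\sigma(k)\le2A\sqrt{\Lambda J}$, and $\sigma(k)\ge x_j/2$ forces $k+1\le4A^2\Lambda/x_j^2$. So the set $\mathcal T_j$ of epochs with $j\in S_\ell$ and $\sigma_j(\ell)\ge x_j/2$ satisfies
$$|\mathcal T_j|\lesssim x_j^{-2},\qquad\sum_{\ell\in\mathcal T_j}\sigma_j(\ell)\lesssim x_j^{-1}.\tag{10}$$

Second, let $s\le\min\{N,KT\}$ and $1/(KT)\le\delta\le1$. For $\delta'\ge\delta$, (G3) shows that $\lesssim(s+\delta^{-\beta})(\delta')^\beta$ items $j\le s$ have $x_j\in(\delta',2\delta']$. Summing over $\delta'=\delta,2\delta,4\delta,\dots$ gives
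$$\sum_{j\le s:\,x_j>\delta}x_j^{-1}\lesssim s+\delta^{-\beta},\qquad\sum_{j\le s:\,x_j>\delta}x_j^{-2}\lesssim(s+\delta^{-\beta})\,\delta^{\beta-\gamma}.\tag{11}$$

Split the indices up to $\min\{N,KT\}$ into $O(\Lambda)$ ranges $[s,2s)$, with $s$ a power of two. Call an item of such a range *near* if $x_j\le2\eta_s$, and *far* otherwise.

*Near items.* Since $s\eta_s^\beta\lesssim K$, (G3) shows that the range has $\lesssim\min\{s,K\}$ near items. Each has $\omega_j\le1/\min\{s,K\}$. Over any $J$ epochs, their terms $\omega_j\sigma_j(\ell)$ with $j\in S_\ell$ therefore sum to $\lesssim\sqrt J$.

*Far items.* These exist only if $\eta_s<1/2$, and then $s\ge K$ and $\omega_j=1/K$. When a far item is offered, Lemma 3 and (4) give $1-\eta_s\le1-x_j+\sigma_j(\ell)$, so $\ell\in\mathcal T_j$. Apply (10), and (11) with $\delta=2\eta_s$. The far items of the range are offered $\lesssim K\eta_s^{-\gamma}$ times in total, and their terms $\omega_j\sigma_j(\ell)$ sum to $\lesssim s/K$.

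**Proof of Lemma 5.** Take $J=\ell_T$ and add these bounds over the ranges with $s\le\nu$. ∎

**Proof of Lemma 6.** Put $\lambda_j(k)=\min\{2\sigma_j(k),\eta_j\}$ and $Y_k=\sum_{j\in S_k}\omega_j\lambda_j(k)$.

Consider the sum of $Y_k$ over any $J\ge1$ epochs. The near items contribute $\lesssim\sqrt J\le J^{1-1/\gamma}$. The far items of a range are offered at most $KJ$ times in these epochs, and each offer contributes at most $\eta_s/K$. So they contribute
$$\lesssim\eta_s\min\{\eta_s^{-\gamma},J\}\le J^{1-1/\gamma}.$$
Hence one of the $J$ epochs has $Y_k\lesssim J^{-1/\gamma}$.

The definition of $\varepsilon$ gives $L\min\{1,M\varepsilon\}\ge\varepsilon^{-\gamma}$. So (G1) gives
$$J(\varepsilon,\ell)\ge b_\ell^{-\gamma}/8-C\Lambda.\tag{12}$$
Unless $b_\ell\gtrsim1$, the right side is at least $b_\ell^{-\gamma}/16$. There is then an epoch $k\le\ell$ with $q_k\le\varepsilon$ and $Y_k\lesssim b_\ell$.

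It remains to choose distinct items $j'\le j$ with $u_{j'}(k)\ge\mu_j(k)-\lambda_j(k)$. If $\eta_j\ge\min\{1,2\sigma_j(k)\}$, take $j'=j$. This works by (4) and $u_j(k)\ge0$.

Treat the other items of $S_k$ one at a time. For each of them, Lemma 3 supplies $K$ items $i<j$ with $u_i(k)\ge1-\eta_j$, and at most $K-1$ items have been assigned already. Finally, $\mu_{j'}(\ell)\ge u_{j'}(k)$, so the sum in the lemma is at most $Y_k$. ∎

## Appendix E. Proof of Theorem 1

If $\varepsilon>1/2$, the theorem follows from $\mathrm{Reg}(T)\le T\le2KL\varepsilon$. So assume $\varepsilon\le1/2$. The definition of $\varepsilon(\cdot)$ gives
$$\sqrt L\le L\varepsilon,\qquad\varepsilon(z)^{-\beta}\le\max\{1,z/L\}\,\varepsilon^{-\beta}\quad\text{for }z\ge1.\tag{13}$$

**Bounds on the margins.** Let $a_\ell=\min\{K,1/(1-q_\ell)\}$. We claim that on $\mathcal G$,
$$(r_j-\theta^*)_+\lesssim\omega_j,\qquad(r_j-\theta_\ell)_+\lesssim a_\ell\,\omega_j .\tag{14}$$
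This is trivial if $\min\{j,K\}\le C\Lambda$. Otherwise, by (G3), the set $H=\{i\le\min\{j,K\}:v_i\ge1/2\}$ has at least $c/\omega_j$ elements. It is feasible, and its revenues are at least $r_j$. So (1) gives
$$(r_j-\theta^*)_+\,v(H)\le1,\qquad (r_j-\theta_\ell)_+\sum_{i\in H}\mu_i(\ell)\le1 .$$
The first bound in (14) follows.

For the second, we show that $\mu_i(\ell)\gtrsim1-q_\ell$ for $i\in H$. If $\sigma_i(\ell)\le1/4$, this follows from (4). Otherwise $n_i\lesssim1$, and regularity gives $V_i\lesssim1$. By Lemma 7 the posterior density is $\lesssim1$, so $\mu_i(\ell)\ge(1-g_i(\ell))/2\gtrsim1-q_\ell$. Together with $(r_j-\theta_\ell)_+\le1\le K\omega_j$, this proves (14).

Applying (1) to the $K$ items of Lemma 3 in place of $H$ gives
$$r_j-\theta_\ell\le2/K\le2\omega_j\qquad\text{if }j\in S_\ell\text{ and }\eta_j\le1/2 .\tag{15}$$

**Bounding the first term.** For $i\in S^*$, define
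$$D_i=\max_{0\le k\le T}\big(v_i-\varphi(F_{i,k}^{-1}(\varepsilon))\big)_+,\qquad D=\sum_{i\in S^*}\omega_iD_i .$$
We first show that $\mathbb ED\lesssim\varepsilon$. Condition on $\mathbf v$, which determines $S^*$. For $i\in S^*$ we have $v_i>0$; put $y_i=\varphi(v_i)$. The process $1/f_{i,k}(y_i)$ is a mixture of likelihood ratios against the true parameter, so it is a nonnegative martingale starting at $1$. Its maximum $W_i\ge1$ therefore satisfies $\mathbb P(W_i>w)\le1/w$.

Write $f=f_{i,k}$ and $g=F_{i,k}^{-1}(\varepsilon)$, and suppose $g>y_i$. On $[y_i,g]$, log-concavity gives $f\ge\min\{f(y_i),f(g)\}$. If $f(g)<f(y_i)$, then $f$ is nonincreasing on $[g,1]$. That interval has mass at least $1/2$, so $f(g)\ge1/2$.

In either case $f\ge1/(2W_i)$ on $[y_i,g]$, and so $g-y_i\le2\varepsilon W_i$. Hence $D_i\le\min\{1,4\varepsilon W_i\}$, whose mean is at most $4\varepsilon(1+\log(1/\varepsilon))$. Since $\sum_{i\in S^*}\omega_i\le1+\log K$, we get $\mathbb ED\lesssim\varepsilon$.

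Now work on $\mathcal G$, fix $\ell$, and take $k$ and $j\mapsto j'$ from Lemma 6. Since $q_k\le\varepsilon$, we have $\mu_i(k)\ge v_i-D_i$ for $i\in S^*$. Applying (1) to $S^*$ with $\mathbf w=\boldsymbol\mu(k)$ and $\theta=\theta^*$ gives
$$\theta^*-\theta_k\le\sum_{i\in S^*}(r_i-\theta^*)D_i\lesssim D .$$
Also, $r_{j'}\ge r_j>\theta_k$ for $j\in S_k$, so
$$\sum_{j\in S_k}(r_{j'}-\theta_k)\mu_{j'}(\ell)\ge\theta_k-\sum_{j\in S_k}(r_j-\theta_k)\big(\mu_j(k)-\mu_{j'}(\ell)\big)_+ .$$
As $a_k\le2$, the last sum is $\lesssim b_\ell$ by (14) and Lemma 6. Applying (1) to the feasible set $\{j':j\in S_k\}$ gives $\theta_k-\theta_\ell\lesssim b_\ell$. Thus $\theta^*-\theta_\ell\lesssim D+b_\ell$. This also holds, trivially, when $b_\ell\gtrsim1$.

By (G1), user $t$ belongs to an epoch $\ell\ge t/(CK\Lambda)$, for which $b_\ell\lesssim\varepsilon(T/t)^{1/\gamma}$. Summing over $t\le T$ and taking expectations, the first term contributes $\lesssim T\varepsilon$.

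**Bounding the second term.** By (1),
$$(1+v(S_\ell))\big(\theta_\ell-R(S_\ell,\mathbf v)\big)=\sum_{j\in S_\ell}(r_j-\theta_\ell)(\mu_j(\ell)-v_j).$$
The second term contributes at most the expected sum of the positive parts of these quantities over $\ell\le\ell_T$. On $\mathcal G$, by (4), (14) and (15), that sum is
$$\lesssim\sum_{\ell\le\ell_T}\sum_{j\in S_\ell}\omega_j\sigma_j(\ell)+\sum_{j:\,\eta_j>1/2}\omega_j\sum_{\ell\le T:\,j\in S_\ell}a_\ell\,\sigma_j(\ell).$$
By Lemmas 4 and 5 and (13), the first part contributes $\lesssim\sqrt T+K\varepsilon^{-\beta}$ in expectation.

In the second part only items $j\lesssim K$ occur, so their weights $\omega_j$ sum to $\lesssim1$. Since $\sum_{k\le T}\sigma(k)^2\lesssim1$, each inner sum is $\lesssim(\sum_{\ell\le T}a_\ell^2)^{1/2}$ by the Cauchy–Schwarz inequality. The variable $1-q_\ell$ is stochastically at least uniform, so
$$\mathbb Ea_\ell^2\le\int_0^1\min\{K,1/z\}^2\,dz\le2K.$$
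The second part therefore contributes $\lesssim\sqrt{KT}=K\sqrt L\le KL\varepsilon$.

Adding the two terms gives $\mathrm{Reg}(T)\lesssim KL\varepsilon+K\varepsilon^{-\beta}=K\Psi(L)$. ∎

## Appendix F. Proof of Theorem 2

Let $\mathrm{Reg}^\circ$ be the regret with $\theta^*$ replaced by its upper bound $K/(K+1)$. The expected number of items with $x_i\le1/T$ is at least $c_0CKT$. By Chebyshev's inequality, there are $K$ such items with probability at least $1-1/T$, and then $K/(K+1)-\theta^*\le1/T$. Hence
$$0\le\mathrm{Reg}^\circ-\mathrm{Reg}(T)\le2,$$
and it suffices to study $\mathrm{Reg}^\circ$. A user who is offered $S$ contributes
$$\frac K{K+1}-R(S,\mathbf v)=\frac{K-v(S)}{(K+1)(1+v(S))}\ge\frac{K-v(S)}{4K^2}.\tag{16}$$

Both sampling rules offer exactly $K$ items, namely those with the largest samples. By (16), a complete epoch has expected regret $x(S_\ell)/(K+1)\le1$. The part of the last epoch after user $T$ has expected regret at most $1$. So
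$$\mathrm{Reg}^\circ\le\mathbb E\sum_{\ell\le\ell_T}\frac{x(S_\ell)}{K+1}\le\mathrm{Reg}^\circ+1 .\tag{17}$$

Assumption 1 gives $\mathbb Ex_1\ge c$ and $\mathbb Ev_1\ge c$. An item's parameter still has its original law when the item is first selected. Counting only first offers in (17) and (5), we obtain
$$\mathrm{Reg}^\circ+1\ge c\,\mathbb E\nu/K,\qquad\mathbb E\nu\le CT .\tag{18}$$

There are always at least $K$ untried items. So under Algorithm 1,
$$\mu_j(\ell)\ge\varphi(q_\ell)\ge1-2q_\ell\qquad\text{for all }j\in S_\ell.\tag{19}$$

**Part (a), upper bound.** If $q_\ell\le1/2$, then (19) gives $\mu_j(\ell)\ge1/3$ for all $j\in S_\ell$. On $\mathcal G$, each such item has $v_j\ge1/6$ or $\sigma_j(\ell)\ge1/6$. The latter holds in at most $36A^2\Lambda$ of its epochs. By (5), (6) and (18),
$$\frac K2\,\mathbb E\ell_T\le6\,\mathbb E\sum_{\ell\le\ell_T}v(S_\ell)+36A^2\Lambda\,\mathbb E\nu+1\lesssim T .$$
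With Lemma 4 and (13), this yields
$$\mathbb E\ell_T\lesssim L,\qquad\mathbb E\nu\lesssim K\varepsilon^{-\beta}.\tag{20}$$

On $\mathcal G$, the samples of $S_\ell$ sum to at least those of the $K$ items $j'$ of Lemma 6. Using (19) in epoch $k$, then (4) and $\omega_j\ge1/K$, we get
$$\frac{x(S_\ell)}K\lesssim\varepsilon+b_\ell+\sum_{j\in S_\ell}\omega_j\sigma_j(\ell).$$
This is trivial when $b_\ell\gtrsim1$. By Lemma 5, the sum over $\ell\le\ell_T$ is
$$\lesssim\varepsilon\ell_T+\varepsilon L^{1/\gamma}\ell_T^{1-1/\gamma}+\sqrt{\ell_T}+\nu/K .$$
Jensen's inequality, (13), (17) and (20) give $\mathrm{Reg}^\circ\lesssim\Psi(L)$.

**Part (a), the lower bound $L\varepsilon$.** Let $s=\lceil4\,\mathbb E\nu\rceil\ge K$, and define $\delta\le1$ by $C_0s\delta^\beta=K/8$. By (20), $\delta\gtrsim\varepsilon$.

Apply Markov's inequality twice. With probability at least $1/2$, we have $\nu\le s$ and at most $K/2$ of the first $s$ items have $x_j\le\delta$. Every one of the first $T$ users then sees a set with $K-v(S)\ge K\delta/2$. By (16), $\mathrm{Reg}^\circ\ge L\delta/16\gtrsim L\varepsilon$.

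**Part (a), the lower bound $\varepsilon^{-\beta}$.** Let $\delta=P\varepsilon$, where $P=C\Lambda^C\ge4$ is chosen below. If $\delta>1$, then $\varepsilon^{-\beta}\lesssim1$ and there is nothing to prove. Otherwise let $s=\lfloor K/(8C_0\delta^\beta)\rfloor$. With probability at least $1/2$, the event $\mathcal G$ holds and at most $K/2$ of the first $s$ items have $x_j\le\delta$. We show that $\nu>s$ on this event.

Suppose $\nu\le s$. In an epoch $\ell\le\ell_T$ with $q_\ell\le\varepsilon$, at least $K/2$ offered items have $x_j>\delta$. By (19) their samples are at least $1-\delta/2$, so (4) gives $\ell\in\mathcal T_j$. By (10) and (11),
$$\frac K2\,J(\varepsilon,\ell_T)\lesssim(\nu+\delta^{-\beta})\,\delta^{\beta-\gamma}\lesssim K\delta^{-\gamma}.$$
On the other hand, (G1) gives $\ell_T\ge L/(C\Lambda)$, so (12) gives $\varepsilon^{-\gamma}\lesssim J(\varepsilon,\ell_T)+1$. Together these imply $P^\gamma\lesssim1$, with an implied factor that does not depend on $P$. This is false when $P$ is chosen large enough.

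Hence $\mathbb E\nu\ge(s+1)/2\gtrsim K\varepsilon^{-\beta}$, and (18) gives $\mathrm{Reg}^\circ+1\gtrsim\varepsilon^{-\beta}$.

**Part (b).** Condition on the history before an epoch $\ell\le\ell_T$. At least $N/2$ items are untried, and the sum of $1+n_i+V_i$ over tried items is at most $3KT$. Put $\delta=160K/(NM)$, so that $M\delta\le1$.

Each untried item has $g_i\le\delta$ with probability at least $M\delta/2$, independently of the others. The expected number of such items is at least $40K$. By Chebyshev's inequality, there are at least $K$ of them with probability at least $9/10$. In that case every offered item has $g_i\le\delta$.

By Lemma 7, a tried item has $g_i\le\delta$ with probability at most $eM\delta(1+n_i+V_i)$. These probabilities sum to at most $480eK^2T/N\le K/10$.

So the epoch offers at most $K/5$ tried items in expectation. By (5),
$$\mathbb E\nu\ge\frac{4K}5\,\mathbb E\ell_T\ge\frac{4K}5\cdot\frac T{K+1},$$
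and (18) gives the claim.

**Part (c).** Fix any policy, and write $S=S^{(t)}$. For the analysis, attach to user $t$ an exponential variable $\xi_t$ of rate $1+v(S)$, conditionally independent of the user's choice. The joint density of the choice $i$ and the value $\xi$ is $v_ie^{-\xi(1+v(S))}$, with $v_0=1$ for the outside option.

Let $\mathcal K_t$ consist of the sets offered up to and including time $t$, the earlier choices and variables $\xi$, and the parameters of all items picked so far. The likelihood factorizes over items. So given $\mathcal K_t$, the parameters of items never picked are independent, and each has its original law reweighted by $e^{-\tau v}$ for some $\tau\ge0$. Such a reweighting makes $v$ stochastically smaller. For these items,
$$\mathbb P(x_j\le\delta\mid\mathcal K_t)\le C_0\delta^\beta,\qquad\mathbb E[x_j\mid\mathcal K_t]\ge\bar x:=\mathbb Ex_1 .$$

Let $\delta=\bar xL^{-1/(\beta+1)}$. Let $Q$ be the number of distinct items with $x_j\le\delta$ picked by the first $T$ users. For an item $j\in S$ never picked before, put
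$$w_j=\mathbb E\Big[\frac1{1+v(S\setminus\{j\})}\,\Big|\,\mathcal K_t\Big].$$
User $t$ increases $Q$ with conditional probability at most $C_0\delta^\beta\sum_jw_j$. We have $K-v(S)\ge x(S)$ and $1+v(S)\le2(1+v(S\setminus\{j\}))$. So by the equality in (16), this user's conditional regret is at least $\bar x\sum_jw_j/(2K+2)$. Summing over users gives
$$\mathbb EQ\le CK\delta^\beta\,\mathrm{Reg}^\circ .$$

If $\mathbb EQ\ge K/2$, this gives $\mathrm{Reg}^\circ\ge c\delta^{-\beta}$.

Otherwise, consider the $K$ positions available for user $t$. Each contributes at least $\delta$ to $\mathbb E[K-v(S)\mid\mathcal K_t]$, unless it holds a previously picked item with $x_j\le\delta$. So $\mathbb E[K-v(S)]\ge K\delta/2$ for every user, and (16) gives $\mathrm{Reg}^\circ\ge L\delta/8$.

In both cases $\mathrm{Reg}^\circ\ge cL^{\beta/(\beta+1)}$. ∎
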